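# Limits of Clustering Tabular Data via $L_p$ Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The tiles of a large table can be clustered quickly by replacing each tile with a short linear sketch. The quality of a clustering is measured by its *spread*, the sum of the $L_p$ distances from the tiles to the means of their clusters. We ask how long a sketch must be to preserve the spread of every clustering into $K$ clusters. Our lower bounds cover all linear sketches chosen independently of the data, with any estimator applied to the difference of two sketches, once the number and dimension of the tiles are polynomially large.

For $p=2$, length $O(\log K)$ is known to give a constant factor. For every fixed $1<p<2$ and every fixed factor, we show that the optimal length is $\Theta(K^{1/p})$. For small relative error $\epsilon$, it is $K^{1/p}\epsilon^{-1-1/p}+\epsilon^{-p/(p-1)}$, up to a factor $O(\log K)$. Stable sketches attain these bounds. For $p\le 1$ and a small constant error, two clusters already force a length above half the dimension.

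## 1. Introduction

Tables of call volumes or network traffic are often mined by cutting them into tiles and grouping similar tiles. When the tiles are large, comparing them dominates the running time. Cormode, Indyk, Koudas and Muthukrishnan [8] proposed running the $K$-means heuristic on short sketches built from $p$-stable random variables. These sketches are linear, so the sketch of a cluster's mean is the mean of its members' sketches. In their experiments, with $p$ ranging up to 2, the resulting clusterings had spreads as good as those found with exact distances.

The guarantee for a stable sketch concerns vectors fixed before the sketch is drawn. A cluster mean is not such a vector, because the sketch was used to choose the cluster. This raises two questions.

First, *how long must a stable sketch be before it can be trusted on every clustering?* A union bound over all clusterings gives a length that grows at least linearly with the number of tiles. In Euclidean space, a length logarithmic in the number of clusters suffices [14].

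Second, *could a different sketch or estimator do better?* Stable variables have heavy tails, so one might blame any failure on this choice of distribution.

We answer both questions for linear, data-independent sketches whose estimator sees the difference of two sketches. Our contributions are as follows. The lower bounds assume polynomially many tiles of sufficiently high dimension.

1. For fixed $1<p<2$, preserving all spreads within any constant factor requires length $\Omega(K^{1/p})$. The logarithmic bound for $p=2$ therefore fails as soon as $p<2$.

2. For the same $p$ and any fixed accuracy, the sketch and median estimator of [8] succeed at length $O(K^{1/p})$, whatever the number and dimension of the tiles. With a different estimator, the same sketch is optimal jointly in $K$ and small $\epsilon$, up to a factor $O(\log K)$.

3. For the same $p$, the barrier also applies to finding one good clustering. Below length $cK^{1/p}$, a sketch that is accurate on individual distances can be made to prefer a clustering of nearly twice the optimal spread.

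4. For $0<p\le1$, two clusters and a small constant error, no sketch can halve the dimension.

These are worst-case results, and they do not contradict the experiments of [8].

## 2. Related Work

Stable sketches are due to Indyk [11]. For Euclidean $K$-means, Cohen et al. [7] obtained a constant approximation in $O(\log K)$ dimensions. Becchetti et al. [4] and Makarychev, Makarychev and Razenshteyn [14] reached a factor $1+\epsilon$. The latter showed that $O(\epsilon^{-2}\log(K/\epsilon))$ dimensions preserve the $K$-means and $K$-median costs of all clusterings. A spread lies between the $K$-median cost and twice that cost, so $O(\log K)$ dimensions preserve Euclidean spreads within a constant factor. Recent work treats min-sum clustering [9].

For $p<2$, medians of stable sketches are known to preserve fixed low-dimensional subspaces [2, 3]. The possible cluster means need not lie in such a subspace. The closest clustering result is by Charikar and Waingarten [6]. For $1\le p\le2$, they estimate the optimal sum of $p$th powers of distances for $n$ points in dimension $d$, using sketches of size $\mathrm{poly}(K,1/\epsilon,\log nd)$. Their objective differs from ours, and their decoder sees all the sketches together. We know of no earlier polynomial lower bound in $K$ for our problem.

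Charikar and Sahai [5] and Wang and Woodruff [18] play sparse and dense vectors against each other to rule out linear embeddings into $L_p$. Here the estimator need not be a norm. Hardt and Woodruff [10] break linear sketches with adaptively chosen inputs, whereas our data are fixed and only the clustering adapts.

We borrow several ideas. Lemma 6 combines Lindeberg's replacement method with Talagrand's inequality [17]; bounding a $\chi^2$ divergence through the columns of a sketch appears in [1]. Our kernel argument, and its exponent $p/(p-1)$, parallel those for deterministic norm estimation [16]. Splitting each point into an optimal center and a residual follows [7].

## 3. Sketches and Spreads: Definitions and Bounds

### 3.1. Preliminaries

A tile is a point of $\mathbb R^d$, and an *instance* is a multiset of at most $n$ points. A *clustering* is a partition of the instance into at most $K$ clusters, where $K\ge2$. The mean of a cluster $Q$ is $\mu_Q$.

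We write $\|\cdot\|$ for $\|\cdot\|_p$ and $e_i$ for the coordinate vectors. For $p>1$ we put $q=p/(p-1)$. Positive constants $c,C$, and those in asymptotic notation, may depend on $p$ and may change from line to line.

A *scheme of length* $k\ge1$ is a random pair $(S,f)$, independent of the instance. Here $S$ is a real $k\times d$ matrix and $f:\mathbb R^k\to[0,\infty)$ is measurable. Its distribution may depend on all the parameters, including $n$.

**Definition 1** *The* spread *and the* sketched spread *of a clustering are*
$$\sum_Q\sum_{x\in Q}\|x-\mu_Q\|\qquad\text{and}\qquad\sum_Q\sum_{x\in Q}f(Sx-S\mu_Q).$$
*A scheme has* distortion $\Delta$ *if, for each instance, with probability at least $9/10$, these quantities are within a factor $\Delta$ of each other for all clusterings simultaneously.*

Let $Z$ be the symmetric stable variable with characteristic function $e^{-|t|^p}$. The *stable sketch* has independent entries distributed as $Z$. Let $t_0$ be the median of $|Z|$, and let $\beta=\mathbb E\min(|Z|,1)$. We use the median estimator of [8] and a clipped estimator, which is an M-estimator of scale:
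$$f_{\rm med}(z)=\frac{\operatorname{median}_r|z_r|}{t_0},\qquad f_{\rm clip}(z)=\inf\Big\{t>0:\frac1k\sum_r\min(|z_r|,t)\le\beta t\Big\}.$$

### 3.2. Bounds on the Length

**Theorem 2** *Fix $1<p<2$ and $\Delta>1$. If $d\ge K$ and $n\ge K^C$, every scheme of distortion $\Delta$ has length $\Omega_{\Delta}(K^{1/p})$.*

To describe the dependence on the accuracy, define
$$k_0(K,\epsilon)=\epsilon^{-1}(K/\epsilon)^{1/p}+\epsilon^{-q}.$$

**Theorem 3** *Fix $1<p<2$, and let $0<\epsilon\le\epsilon_0(p)$.*

*(a) If $d\ge K/\epsilon+\epsilon^{-q}$ and $n\ge(K/\epsilon)^C$, every scheme of distortion $1+\epsilon$ has length $\Omega(k_0(K,\epsilon))$.*

*(b) For all $n$ and $d$, the stable sketch with $f_{\rm clip}$ has distortion $1+\epsilon$ at length $O(k_0(K,\epsilon)\log K)$. The factor $\log K$ can be dropped when $K\ge\epsilon^{-2/(p-1)}$.*

*(c) The stable sketch with $f_{\rm med}$ has distortion $1+\epsilon$ at the lengths that (b) gives for accuracy $\epsilon^2$.*

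Thus the optimal length is $\Theta(K^{1/p})$ for fixed accuracy and $\Theta(\epsilon^{-q})$ for fixed $K$.

**Theorem 4** *Fix $0<p\le1$. If $d$ is sufficiently large, $n\ge d^C$ and $\epsilon\le\epsilon_0(p)$, every scheme of distortion $1+\epsilon$ has length greater than $d/2$, even for $K=2$.*

Distortion $1+\epsilon$ ensures that a clustering of least sketched spread is within $(1+\epsilon)^2$ of optimal. This weaker goal meets the same barrier in $K$.

**Theorem 5** *Fix $1<p<2$ and $0<\eta<1/5$. Let $K$ be sufficiently large, $d\ge K$ and $n\ge K^C$. Suppose that a scheme of length $k\le c(p,\eta)K^{1/p}$ satisfies*
$$\Pr\big[\,|f(Sv)-\|v\||>\eta\|v\|\,\big]\le n^{-3}\quad\text{for each fixed }v.$$
*Then on some instance, with probability at least $9/10$, every clustering of least sketched spread has at least $2-5\eta$ times the optimal spread.*

The stable sketch meets the displayed hypothesis at length $O(\eta^{-2}\log n)$ [8, 11].

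## 4. Lower Bounds

We first show that a correction of $L_1$ norm $O(k)$ can give a dense vector the sketch of a nearly sparse one. We then apply that correction to a cluster mean by moving points between clusters. With $K$ clusters we can make corrections in about $K$ directions, and a Gaussian vector on these directions has norm about $K^{1/p}$. The correction is therefore cheap when $k\ll K^{1/p}$.

### 4.1. Giving Two Vectors the Same Sketch

Let $\ell_i\in[0,1]$ be the $i$th diagonal entry of the orthogonal projection onto the row space of $S$. Then $\sum_i\ell_i\le k$.

**Lemma 6** *Fix $S$ and $H\subseteq\{1,\dots,d\}$. Let $D$ have mean 1 and values in $[a,b]$, where $0<a\le1\le b$. Let $G$ be a standard Gaussian vector. Let $X$ be distributed as a standard Gaussian vector whose coordinates in $H$ are multiplied by independent copies of $\sqrt D$. There is a joint distribution of $G$, $X$ and a vector $y$ supported on $H$ such that*
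$$SX=S(G+y),\qquad \mathbb E y_i^2\le C(a,b)\,\ell_i^2\quad\text{for all }i.$$

**Proof:** Only the kernel of $S$ matters, so assume that its rows are orthonormal. Its columns $s_i$ then satisfy $\|s_i\|_2^2=\ell_i$. We pass from the law of $G$ to that of $X$ one coordinate at a time.

Consider the step for coordinate $i$, where we may assume $s_i\neq0$. Condition on the multipliers of the other coordinates. Before the step, the sketch is Gaussian with a covariance $M$ satisfying $M\succeq aI$ and $M\succeq s_is_i^T$. Put $\tau^2=1/(s_i^TM^{-1}s_i)$. Then
$$\tau^2\ge\max(1,a/\ell_i),\qquad M-\tau^2s_is_i^T\succeq0.$$
Let $Y$ be a centered Gaussian with covariance $M-\tau^2s_is_i^T$. The sketches before and after the step are distributed as $Y+ts_i$ and $Y+t's_i$. Here $t\sim N(0,\tau^2)$, the variable $t'$ is the mixture of $N(0,\tau^2+D-1)$ over $D$, and both are independent of $Y$. We couple them so that $\mathbb E(t-t')^2\le 4b^4\tau^{-4}$.

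If $\tau^2<2b$, take $t$ and $t'$ to be multiples of one standard Gaussian. Then $\mathbb E(t-t')^2\le\mathbb E|D-1|\le b$, which suffices.

Otherwise, let $\omega=(D-1)/\tau^2$, and let $\omega'$ be an independent copy. We have $\mathbb E\omega=0$ and $|\omega|\le b/\tau^2\le1/2$. A Gaussian integral shows that the $\chi^2$ divergence of $t'/\tau$ from $N(0,1)$ is
$$\mathbb E(1-\omega\omega')^{-1/2}-1\le\mathbb E\big[\omega\omega'/2+(\omega\omega')^2\big]\le b^4\tau^{-8}.$$
Talagrand's inequality [17] states that any law can be coupled to $N(0,1)$ with mean squared difference at most twice its relative entropy. Relative entropy is at most the $\chi^2$ divergence, so $\mathbb E(t-t')^2\le2b^4\tau^{-6}$.

Glue the couplings for successive steps, setting $y_i=t'-t$. Finally, draw $G$ and $X$ from their conditional laws given the first and last sketches. $\square$

Monotone couplings of $t$ and $t'$ are optimal and make this construction measurable in $S$. We apply it conditionally on $(S,f)$. Each of $G$ and $X$ is then separately independent of the scheme.

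**Corollary 7** *Fix $1<p<2$ and $0<\kappa<1$. Let $d$ be large and $k\le c(p,\kappa)d^{1/p}$. There are $G,X,y$ as above such that, with probability at least $0.98$,*
$$\tfrac12d^{1/p}\le\|G\|\le2d^{1/p},\qquad\|X\|\le\kappa d^{1/p},\qquad\|y\|_1\le\kappa d^{1/p}.$$

**Proof:** Let $H$ contain all coordinates. Let $D=a$ with probability $1-\theta$, and choose its other value to make the mean 1. Since $p<2$, the bound $\mathbb ED^{p/2}\le a^{p/2}+\theta^{1-p/2}$ can be made smaller than $\kappa^p/2$. The law of large numbers handles $G$ and $X$. Markov's inequality handles $y$, since $\mathbb E\|y\|_1=O_\kappa(k)$. $\square$

### 4.2. Realizing Vectors as Cluster Means

For the rest of this section, $d$ is the number of coordinates actually used, and all others are zero. We take $d$ large, and $o(1)$ refers to $d\to\infty$. Put $\sigma=d^{-A}$ for a large constant $A=A(p)$, and $R=\lceil d^2/\sigma^2\rceil$. Let the integer $W$ be a sufficiently large constant power of $d$.

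A *list* is a random sequence $w_1,\dots,w_\nu$, independent of the scheme, with $\nu\le d^3R$ and with $\max_j\|w_j\|_2\le d$ with probability $1-o(1)$. Set $\rho_j=w_j+\sigma g_j$, where the $g_j$ are fresh standard Gaussian vectors. Index sets below may depend on anything except this noise. We use two facts.

* **(F1)** With probability $1-o(1)$, all entries of all $g_j$ are at most $d$ in absolute value. The noise in any sum of the $\rho_j$ then has entries at most $\sigma d^4R$. For large $A$, noise changes each spread, and the norm of each such sum, by at most $R/d^2$. The same holds for rounding a sum by at most 1 per coordinate. This follows from the triangle inequality, applied to $p$th powers when $p<1$.
* **(F2)** A sum of at least $R$ of the $\rho_j$ has noise of standard deviation at least $d$ in each coordinate. Translating it by at most 1 per coordinate changes its conditional law by $o(1)$ in total variation.

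Take one or two disjoint index sets. The *plain instance* consists of all the $\rho_j$, together with $W$ copies of the origin for each set. It may also contain a few extra points determined by the list. It has $d^{O(1)}$ points and is independent of the scheme.

The *shifted instance* is obtained as follows. For each of the chosen sets $I$, put $z_I=\sum_{j\in I}\rho_j$, and replace $\rho_j$ by $\rho_j+z_I/W$ for all $j\in I$. Write
$$\hat f(z)=Wf(-Sz/W).$$

**Lemma 8** *Jointly with the scheme, the plain and shifted instances are within $o(1)$ in total variation. In the shifted instance, the cluster formed by the points of $I$ and $W$ origins has spread and sketched spread*
$$\sum_{j\in I}\|\rho_j\|+\|z_I\|\qquad\text{and}\qquad\sum_{j\in I}f(S\rho_j)+\hat f(z_I).$$

**Proof:** Condition on everything except the noise. The shift applies a linear map within $\nu/W$ of the identity, in operator norm, to a Gaussian vector of covariance $\sigma^2I$ in $\mathbb R^{\nu d}$. Its mean has squared length at most $\nu d^2$. The relative entropy between the two laws is therefore $O(\nu^3d^2/(\sigma W)^2)=o(1)$, and Pinsker's inequality gives the first claim.

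The cluster has mean $(z_I+|I|z_I/W)/(W+|I|)=z_I/W$. Its points differ from this mean by the vectors $\rho_j$ and by $W$ copies of $-z_I/W$. $\square$

We always group the unused list points according to their values $w_j$, and call these clusters *idle*. Their total spread is at most $R/d^2$ by (F1).

Call a random vector $u$ *reachable at cost* $\Lambda$ if there are disjoint sets $I,J$, each of size $dR$, with the following properties:

* $\sum_Iw_j=-\sum_Jw_j$, and this sum is within 1 of $u$ in every coordinate;
* $\sum_{I\cup J}\|w_j\|\le\Lambda$;
* the unused $w_j$ take at most $K-2$ values.

Like $I$ and $J$, the quantities $u$ and $\Lambda$ must be independent of the noise. Let $\xi,\xi'$ be fresh independent Gaussian vectors with variance $\sigma^2dR$ per coordinate, and define
$$\Psi(u)=\hat f(u+\xi)+\hat f(-u+\xi')-\hat f(\xi+\xi')-\hat f(0).$$
This statistic depends on $u$ only through $Su$.

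**Lemma 9** *If the scheme has distortion $1+\epsilon\le2$ and $u$ is reachable at cost $\Lambda$, then with probability at least $0.8-o(1)$,*
$$\big|\Psi(u)-2\|u\|\big|\le C\epsilon(\|u\|+\Lambda)+R/d.$$

**Proof:** From the same $\rho_j$, build one shifted instance using $(I,J)$ and another using $(I\cup J,\emptyset)$. By Lemma 8, the distortion guarantee holds for both with probability at least $0.8-o(1)$.

Subtract the spreads of the two associated clusterings. The idle clusters and the terms for individual $\rho_j$ cancel exactly. The true difference is
$$\|z_I\|+\|z_J\|-\|z_I+z_J\|=2\|u\|\pm O(R/d^2).$$
The sketched difference is $\hat f(z_I)+\hat f(z_J)-\hat f(z_I+z_J)-\hat f(0)$. The two differences agree to within $\epsilon$ times the sum of the spreads, and that sum is $O(\|u\|+\Lambda+R/d^2)$. By (F2), we may replace $(z_I,z_J)$ by $(u+\xi,-u+\xi')$ at a loss of $o(1)$ in probability. $\square$

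**The standard list.** For $p>1$, let $\mathcal L(v,H)$ contain $R$ copies each of $v$ and $-v$, $dR$ copies of each $\pm e_i$ with $i\in H$, and $2dR$ zeros. Suppose that $y$ is supported on $H$ and $\|y\|_1\le d^{1/p}$. Let $I(y)$ select the copies of $v$, the first $\lfloor R|y_i|\rfloor$ copies of each $\operatorname{sign}(y_i)e_i$, and enough zeros to reach size $dR$.

Selecting the opposite vectors for $J$ shows that $R(v+y)$ is reachable at cost $2R(\|v\|+\|y\|_1)$, provided $2|H|+3\le K$. If a random $y$ violates the norm bound, we use $I(0)$ and count the outcome as a failure.

### 4.3. Proofs of the Lower Bounds

**Proof of Theorem 2:** We may assume that $K$ is large. Take $d=\lfloor(K-3)/2\rfloor$ and $\kappa=1/(30\Delta^2)$, and suppose that $k$ is small enough for Corollary 7. Build the shifted instance from $\mathcal L(X,\{1,\dots,d\})$ with the single set $I=I(-y)$.

The associated clustering has at most $2d+3$ clusters. On the event of Corollary 7, its spread is at most
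$$2R(\|X\|+\|y\|_1)+o(R)\le5\kappa Rd^{1/p}.$$
Since $f\ge0$, we have $\hat f(z_I)\le5\Delta\kappa Rd^{1/p}$ with probability at least $0.88-o(1)$.

Now $S(X-y)=SG$. By (F2), the same bound holds for $\hat f(z)$, where $z=RG+\xi$, with probability at least $0.87$. The vector $z$ is symmetric and independent of the scheme. So with probability at least $0.74$,
$$\hat f(z)+\hat f(-z)\le10\Delta\kappa Rd^{1/p}=Rd^{1/p}/(3\Delta).$$
On the other hand, consider the instance $\{z/W,-z/W\}$ as a single cluster. With probability at least $0.9-o(1)$, it gives $\hat f(z)+\hat f(-z)\ge2\|z\|/\Delta\ge Rd^{1/p}/(2\Delta)$. This is a contradiction. $\square$

**Proof of Theorem 4:** The first part of this proof applies to every $0<p<2$. Suppose $k\le d/2$. A vertex $y$ of $\ker S\cap[-1,1]^d$ has at least $d/2$ coordinates equal to $\pm1$.

Take the list with $R$ copies of each $\pm e_i$. Put $j_i$ copies of $e_i$ and $R-j_i$ copies of $-e_i$ in $I$, and everything else in $J$. Suitable choices of the $j_i$ show that both $Ry$ and $0$ are reachable at cost $2dR$, with $K=2$. Since $\Psi(Ry)=\Psi(0)$, Lemma 9 gives
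$$(d/2)^{1/p}\le C\epsilon(d^{1/p}+d)+1/d.\tag{1}$$
For $p\le1$ we have $d\le d^{1/p}$, so (1) fails for small $\epsilon$ and large $d$. $\square$

**Proof of Theorem 3(a):** For $p>1$, inequality (1) fails when $d=\lfloor c\epsilon^{-q}\rfloor$. Hence $k=\Omega(\epsilon^{-q})$. This term dominates $k_0$ unless $K\ge\epsilon^{-1/(p-1)}$, which we now assume. In particular, $K\ge1/\epsilon$.

We hide the available directions among many others. Let $C_1$ be a large constant, and set
$$h=\lfloor(K-3)/2\rfloor,\qquad d=\lfloor h/(C_1\epsilon)\rfloor,\qquad\theta=h/d\in[C_1\epsilon,2C_1\epsilon].$$
Choose a uniformly random set $H$ of $h$ coordinates. Apply Lemma 6 with $D$ uniform on $\{1/2,3/2\}$. Each of the pairs $(H,G)$ and $(H,X)$ is independent of the scheme.

Since $\mathbb E\sum_{i\in H}\ell_i\le\theta k$, Lemma 6 and the Cauchy–Schwarz inequality give $\mathbb E\|y\|_1\le C\theta k$ and
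$$\mathbb E\big|\|G+y\|^p-\|G\|^p\big|\le C\,\mathbb E\sum_i\big(|y_i||G_i|^{p-1}+|y_i|^p\big)\le C\theta k.$$
Strict concavity of $t^{p/2}$ gives $\mathbb E\|G\|^p-\mathbb E\|X\|^p=c_2h$ for a constant $c_2>0$. Both variables have variance $O(d)$, while $h^2/d\ge C_1/3$.

Suppose that $k\le c\min(d,d^{1/p}/\theta)$ for a small constant $c$. By the inequalities of Chebyshev and Markov, the following hold together with probability at least $0.9$:
$$\|y\|_1\le d^{1/p},\qquad\|G+y\|^p-\|X\|^p\ge c_2h/2,\qquad\|G\|^p,\ \|G+y\|^p\le2d.$$
They imply $\|G+y\|-\|X\|\ge c_3\theta d^{1/p}$.

Apply Lemma 9 to $R(G+y)$ with the list $\mathcal L(G,H)$, and to $RX$ with the list $\mathcal L(X,H)$. These two vectors have the same value of $\Psi$. With positive probability all the events hold, and then
$$c_3\theta d^{1/p}\le C\epsilon d^{1/p}+1/d.$$
Here $c_3$ and $C$ do not depend on $C_1$, and $1/d\le\epsilon$ when $\epsilon_0$ is small. For large $C_1$ this is a contradiction. Therefore
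$$k=\Omega\big(\min\{K/\epsilon,\ \epsilon^{-1}(K/\epsilon)^{1/p}\}\big).$$
The second term is the smaller one because $K/\epsilon\ge\epsilon^{-q}$. $\square$

**Proof of Theorem 5:** Assume $K=2d+3$. For even $K$, one further point, far from all the others, uses up the extra cluster. Apply Corollary 7 with $\kappa=\eta/20$, and work on its event.

The list has $R$ copies of $G$ and $dR$ copies of each $\pm e_i$. Select $I$ as for $I(y)$, but without zeros. Add two *remote* points, $We_1$ and $(W+L)e_1$, where
$$L=\frac{(1+\eta)(1+6\kappa)}{1-\eta}R\|G\|.$$
We analyze the shifted instance. Its optimal spread is at most $L+o(R)$: put the remote points together, and use one cluster near each of $G$, $0$ and the $\pm e_i$.

*No sketched minimizer has the remote pair as a cluster.* Consider the clustering with two remote singletons, the cluster of Lemma 8, and $2d$ idle clusters. Each idle cluster is determined by the number of points removed from it. So, apart from $\hat f(z_I)$, the sketched spread uses vectors from a family of size $O(n^2)$ that is independent of the scheme.

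By (F2), we may replace $\hat f(z_I)$ by $\hat f(RX+\sigma\sqrt{|I|}\,g)$, with $g$ a fresh standard Gaussian. There are at most $n$ possible values of $|I|$. A union bound now shows that, except with probability $o(1)$, the sketched spread is at most
$$(1+\eta)R\big(\|G\|+\|y\|_1+\|X\|+o(1)\big)\le(1+\eta)(1+5\kappa)R\|G\|<(1-\eta)L.$$
Including the vectors $\pm Le_1/2$ in the union bound, the remote pair alone has sketched spread at least $(1-\eta)L$. This proves the claim.

*Every clustering without that cluster has spread at least $(2-o(1))R\|G\|$.* This is clear if a remote point shares a cluster with a non-remote point. Otherwise the non-remote points occupy $2d+1$ clusters, some possibly empty. Call $0$ and the $\pm e_i$ *sites*. Each site has at least $dR$ points within $o(1)$ of it.

Suppose one cluster has fewer than $dR/2$ site points. The $2d+1$ sites are at mutual distance at least 1, so some site is at distance at least $1/2$ from the means of the other $2d$ clusters. The spread is then $\Omega(dR)$, which exceeds $2R\|G\|$.

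In the remaining case, each cluster has $m\ge dR/2$ site points and $r\le R$ points near $G$. Applying the triangle inequality to these two groups separately, its spread is at least
$$\frac{2rm}{r+m}(\|G\|-2)=(2-o(1))\,r\|G\|.$$
Summing over the clusters proves the second claim.

The ratio to the optimum is at least $2-5\eta$ for large $K$, with probability at least $0.98-o(1)$. Lemma 8 transfers this conclusion to the plain instance. Averaging over plain instances then gives a fixed one. $\square$

## 5. Matching Bounds for Stable Sketches

We prove parts (b) and (c) of Theorem 3. Let $\epsilon$ be small, and put
$$T=\max\{(K/\epsilon)^{1/p},\epsilon^{-1/(p-1)}\},\qquad s=1+\ln(\epsilon T^{p-1})\ge1.$$
Take any length
$$k\ge\frac T\epsilon\max\Big\{1,\frac{\ln K}{s}\Big\}.\tag{2}$$
We show that the relative error is $O(\epsilon)$ for $f_{\rm clip}$ and $O(\sqrt\epsilon)$ for $f_{\rm med}$. Rescaling $\epsilon$ then proves the theorem, because $T/\epsilon=\Theta(k_0)$, and $s=\Omega(\ln K)$ when $K\ge c\,\epsilon^{-2/(p-1)}$.

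We use the following standard facts.

* $Z$ has a continuous positive density. For all $t>0$, we have $\Pr[|Z|>t]\le Ct^{-p}$, $\mathbb E|Z|\mathbf 1_{|Z|>t}\le Ct^{1-p}$ and $\mathbb EZ^2\mathbf 1_{|Z|\le t}\le Ct^{2-p}$.
* For a subspace $V\subseteq\mathbb R^d$ and $1\le p\le2$, Lewis's change of density [13] gives $\sum_i\sup_{v\in V,\|v\|\le1}|v_i|^p\le\dim V$.
* Symmetrization bounds the expected supremum of a centered empirical sum by twice that of the corresponding sum with independent random signs. Contraction says that applying a 1-Lipschitz function vanishing at 0 to each term increases the latter by a factor of at most 2. All suprema are of absolute values [12].
* If changing one of $k$ independent inputs changes a function by at most $b/k$, the function exceeds its mean by $t$ with probability at most $e^{-2kt^2/b^2}$ [15].

### 5.1. A Fixed Set of Directions

Fix an optimal clustering, with spread $\mathrm{OPT}$. Write each point as $x=a(x)+r(x)$, where $a(x)$ is the mean of its optimal cluster. The *center directions* are the normalized nonzero differences $a(x)-a(y)$. There are fewer than $K^2$ of them, and they span fewer than $K$ dimensions. The *residual directions* are $u_x=r(x)/\|r(x)\|$. Terms with $r(x)=0$ are omitted throughout.

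Now take any clustering, with spread $\Phi\ge\mathrm{OPT}$. For $x\in Q$,
$$x-\mu_Q=r(x)+\frac1{|Q|}\sum_{y\in Q}\big(a(x)-a(y)\big)-\frac1{|Q|}\sum_{y\in Q}r(y).\tag{3}$$
This is a combination of directions whose coefficients have total absolute value at most
$$B_x=\|r(x)\|+\frac1{|Q|}\Big(\sum_{y\in Q}\|a(x)-a(y)\|+\sum_{y\in Q}\|r(y)\|+\frac{\mathrm{OPT}}K\Big).$$
Since $\|a(x)-a(y)\|\le\|r(x)\|+\|x-\mu_Q\|+\|y-\mu_Q\|+\|r(y)\|$, we have
$$\sum_xB_x\le2\Phi+5\,\mathrm{OPT}\le7\Phi.\tag{4}$$

Let $u_0$ be a unit vector or zero. Consider coefficient vectors $\alpha$ with one entry for $u_0$ and one for each direction. Call $\alpha$ *admissible* if $\|\alpha\|_1\le1$ and the entry of each residual direction $u_y$ is at most $K\|r(y)\|/\mathrm{OPT}$ in absolute value. When $B_x>0$, the coefficients in (3), divided by $B_x$, are admissible with $u_0=u_x$.

### 5.2. Truncating the Sketch

Let $S_j$ be row $j$ of $S$. For a unit vector $u$, define
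$$z_j(u)=\sum_iS_{ji}u_i\,\mathbf 1_{|S_{ji}u_i|\le T},\qquad L(u)=\frac1k\sum_j|z_j(u)|.$$
The tail estimates give
$$\mathbb E|S_ju-z_j(u)|\le CT^{1-p}\le C\epsilon,\qquad\mathbb EL(u)\le C.\tag{5}$$
Call row $j$ *bad* if truncation removes a term for some center direction. By Lewis's bound, this has probability at most $CK/T^p\le C\epsilon$.

For a coefficient vector $\alpha$, let $z_j[\alpha]=\sum_u\alpha_uz_j(u)$. Put $C_0=t_0+2$ and
$$\gamma(u_0)=\sup_{\alpha\text{ admissible},\ 0\le t\le C_0}\Big|\frac1k\sum_j\min(|z_j[\alpha]|,t)-\mathbb E\min(|z_1[\alpha]|,t)\Big|.$$

**Lemma 10** *There is a constant $C_2$ such that $\Pr[\gamma(u_0)>C_2\epsilon]\le\epsilon^2$ for each $u_0$. Also, $\mathbb E|L(u)-\mathbb EL(u)|\le C\epsilon$ for each unit vector $u$. The last bound still holds with a maximum over the center directions inside the expectation.*

**Proof:** Let $\delta_j$ be independent random signs, and put $U_u=(\epsilon k)^{-1}\sum_j\delta_jz_j(u)$ and $\lambda=\epsilon k/T$. The variable $\epsilon kU_u$ is distributed as a sum of independent symmetric terms, each bounded by $T$, with total variance at most $CkT^{2-p}$. For $|t|\le1$ we have $\cosh(st)\le1+e^st^2$. Hence
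$$\mathbb Ee^{s\lambda U_u}\le\exp(CkT^{-p}e^s)\le e^{C'\lambda}.$$
Set $V_u=(|U_u|-C')_+$. Since $s\ge1$ and $s\lambda\ge\ln K$, we get $\mathbb EK^{V_u}\le3$.

It follows that the maximum of at most $K^2$ such variables has expectation at most $\log_K(3K^2)\le4$. This handles $u_0$ and the center directions. For the residual directions, admissibility gives
$$\sum_y|\alpha_{u_y}|V_{u_y}\le1+K\sum_y\frac{\|r(y)\|}{\mathrm{OPT}}(V_{u_y}-1)_+.$$
The right side has bounded expectation, because $\mathbb E(V_u-1)_+\le3/(K\ln K)$. Thus
$$\mathbb E\sup_\alpha\Big|\frac1k\sum_j\delta_jz_j[\alpha]\Big|\le C\epsilon.$$

Write $\min(|z|,t)=|z|-(|z|-t)_+$. Symmetrization and two uses of contraction give $\mathbb E\gamma(u_0)\le C(\epsilon+k^{-1/2})\le C\epsilon$. Changing one row changes $\gamma(u_0)$ by at most $C_0/k$. Moreover, $\epsilon^2k\ge\epsilon^{2-q}\ge(q-2)\ln(1/\epsilon)$. The bounded differences inequality proves the first claim.

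For each $u$, the variable $\delta_j|z_j(u)|$ has the same law as $\delta_jz_j(u)$. The claims about $L(u)$ therefore follow from symmetrization and the same exponential bound. $\square$

We collect the possible failures of a residual direction in one penalty,
$$\pi_x=\frac1k\sum_j|S_ju_x-z_j(u_x)|+|L(u_x)-\mathbb EL(u_x)|+\epsilon^{-1}\mathbf 1_{\gamma(u_x)>C_2\epsilon}.$$
By (5) and Lemma 10, $\mathbb E\pi_x\le C\epsilon$. By Markov's inequality, the following hold together with probability at least $9/10$:

* the fraction of bad rows is at most $C\epsilon$;
* $\gamma(0)\le C_2\epsilon$;
* $L(u)\le C$ for every center direction $u$;
* $\sum_x\|r(x)\|\pi_x\le C\epsilon\,\mathrm{OPT}$.

These events do not refer to the clustering being evaluated. We assume them from now on.

### 5.3. Estimating All Spreads

Fix any clustering and a point $x\in Q$. Let $v=x-\mu_Q$ and $B=B_x$. If $B=0$, then $v=0$ and both estimators are exact, so assume $B>0$. Define
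$$Y_x=\|r(x)\|\pi_x+\frac1{|Q|}\sum_{y\in Q}\|r(y)\|\pi_y,\qquad\Gamma_x=C_3(\epsilon B_x+Y_x),$$
where $C_3$ is a large constant. By (4) and the last event above,
$$\sum_x\Gamma_x\le C\epsilon\Phi.\tag{6}$$
Write $F(t)=k^{-1}\sum_j\min(|S_jv|,t)$ and $m(b,t)=\mathbb E\min(b|Z|,t)$.

**Lemma 11** *For $0\le t\le C_0B$, we have $|F(t)-m(\|v\|,t)|\le\Gamma_x$. Both estimators also satisfy $f(Sv)\le C(B+Y_x)$.*

**Proof:** Expand $v$ by (3), and replace each $S_ju$ by $z_j(u)$. The bad rows change $F(t)$ by at most $C\epsilon B$, and the other rows change it by at most $Y_x$. For fixed coefficients, (5) shows that the corresponding expectation changes by at most $C\epsilon B$. By stability, the original expectation is $m(\|v\|,t)$. There are three cases.

* If $\|r(x)\|\le\epsilon B$, drop the leading term $r(x)$ of (3). This costs at most $\|r(x)\|(L(u_x)+\mathbb EL(u_x))\le C\epsilon B+Y_x$. The remaining deviation is at most $B\gamma(0)$.
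* If $\|r(x)\|>\epsilon B$ and $\gamma(u_x)\le C_2\epsilon$, the deviation is at most $C_2\epsilon B$.
* Otherwise $Y_x\ge\|r(x)\|/\epsilon>B$, and the trivial bound $C_0B$ suffices.

For the second claim, let $N=k^{-1}\sum_{j\text{ not bad}}|S_jv|$. Expansion (3) gives $N\le C(B+Y_x)$. For small $\epsilon$, the fraction of bad rows is at most $\min(1/8,\beta/2)$. The definitions then give $f_{\rm clip}(Sv)\le2N/\beta$ and $f_{\rm med}(Sv)\le4N/t_0$. $\square$

**Proof of Theorem 3(b) and (c):** Write $b=\|v\|\le B$ and $\Gamma=\Gamma_x$, and fix a small constant $c$. If $\Gamma>cB$, the second part of Lemma 11 bounds the error of either estimator by $C\Gamma$. Assume, then, that $\Gamma\le cB$.

*The clipped estimator.* We have $m(t,t)=\beta t$. On $0\le b'\le2t$, the derivative of $m(b',t)$ in $b'$ is at least $c_1=\mathbb E|Z|\mathbf 1_{|Z|\le1/2}>0$. Put $\zeta=2\Gamma/c_1$, which is at most $B$.

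Lemma 11 gives $F(t)<\beta t$ at $t=b+\zeta$. If $b\ge2\zeta$, it also gives $F(t)>\beta t$ at $t=b-\zeta$. Since $F(t)/t$ is nonincreasing, in all cases $|f_{\rm clip}(Sv)-b|\le2\zeta$. By (6), the total error is $O(\epsilon\Phi)$.

*The median estimator.* Put $\zeta=C_4\sqrt{\Gamma B}$, with $C_4$ large and $c$ small enough that $\zeta\le B$. The fraction of rows with $|S_jv|\ge t_0b+2\zeta$ is at most
$$\frac{F(t_0b+2\zeta)-F(t_0b+\zeta)}{\zeta}\le\Pr[b|Z|>t_0b+\zeta]+\frac{2\Gamma}\zeta\le\frac12-\frac{c'\zeta}B+\frac{2\Gamma}\zeta<\frac12.$$
Here $c'>0$ comes from the positive density of $Z$. Likewise, if $t_0b>2\zeta$, the fraction of rows with $|S_jv|>t_0b-2\zeta$ is at least
$$\frac{F(t_0b-\zeta)-F(t_0b-2\zeta)}{\zeta}\ge\frac12+\frac{c'\zeta}B-\frac{2\Gamma}\zeta>\frac12.$$
So $|f_{\rm med}(Sv)-b|\le2\zeta/t_0$. By (4), (6) and the Cauchy–Schwarz inequality, the total error is at most
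$$C\sum_x\big(\Gamma_x+\sqrt{\Gamma_xB_x}\big)=O(\sqrt\epsilon\,\Phi).\qquad\square$$

## 6. Conclusion

For a single distance, sketches have the same order of length for every fixed $0<p\le2$. For the spreads of all clusterings, there are three regimes. A constant factor costs $O(\log K)$ coordinates at $p=2$ and $\Theta(K^{1/p})$ for $1<p<2$. For $p\le1$, a small constant error costs a constant fraction of the original dimension. In the middle regime, the method of [8] is optimal at every fixed accuracy.

Our joint bounds in $K$ and $\epsilon$ leave a gap of up to $O(\log K)$, and we have not determined the best dependence on $\epsilon$ for the median estimator. The lower bounds also leave open what is possible with sketches that depend on the data, or with estimators that see more than the difference of two sketches.
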